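# A Short Sufficiency Proof for Weak Minima in Optimal Control with Mixed Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of Sánchez Licea's sufficiency theorem for weak minima in problems of Bolza with mixed constraints, a fixed initial end-point and a parametrized final end-point. The theorem assumes first order conditions, a sign condition at the final end-point, a Legendre-type inequality, positivity of the second variation on the critical cone, and an integral Weierstrass inequality. The proof uses Taylor's formula and one weak limit in a Hilbert space, and it has no cases. It gives a stronger growth estimate and does not need the active indices to be piecewise constant. We also show that the published nonparametric corollary is false as stated, and we prove it when the parametrization is relatively open at the reference parameter.

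**Keywords:** optimal control; mixed constraints; sufficiency; weak minima; quadratic growth

**MSC:** 49K15

## 1. Introduction

In this paper, we revisit the main theorem of Sánchez Licea [1, Theorem 1]. It gives sufficient conditions for a weak minimum in a control problem with nonlinear dynamics and mixed inequality and equality constraints. The reference control need only be essentially bounded, the strengthened Legendre–Clebsch condition may fail, and no constraint qualification is imposed.

The proof in [1] divides the increments of a sequence of admissible processes by a quantity depending on the controls alone. That quantity may vanish, may dominate the increment of the parameter, or may be negligible beside it, and each possibility receives its own argument. The proof also imports three lemmas on weak convergence in $L^1$ from [2], and it refers to [3] for the passage to the limit in the constraints. We know of no other proof of this theorem.

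Two observations remove this apparatus. First, if the whole increment of state, control and parameter is normalized in one Hilbert norm, the three cases merge and ordinary weak compactness replaces the imported lemmas. Second, the increment of the Lagrangian and the integral of the Weierstrass function are given by the same Taylor formula, applied on two different segments.

The ingredients have earlier sources. Proving sufficiency indirectly through normalized variations goes back to McShane [4] and Hestenes [5]. Showing that the weak limit is zero, and then that the convergence is strong, is the usual pattern in the theory of Legendre forms, see [6, Section 3.3] and [7, Theorem 33], and in the two-norm theory of Casas and Tröltzsch [8]. The closest abstract argument is that of Christof and Wachsmuth [9, Theorem 4.4], whose non-degeneracy condition along feasible sequences plays the part that the Weierstrass inequality plays here. From [1] we keep the Lagrangian $J$, the treatment of the end-point term, and the idea that the Weierstrass inequality excludes a zero limit.

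We invoke none of these results. In fact, the second variation here need not be a Legendre form, even on the critical cone (Example 1). The theorem of [9] is stated for a single norm and in terms of a curvature functional, which we do not need.

Section 2 states the parametric problem and the theorem. Section 3 treats the nonparametric problem and gives two examples. The entire proof of the theorem is in Sections 4 and 5. Section 6 compares it with the original and weakens the hypotheses further, and Section 7 concludes.

## 2. The Parametric Theorem

Let $\mathcal T:=[t_1,t_2]$, let $\xi_1\in\mathbf R^n$, and let $C\subset\mathbf R^s$ be any nonempty set. Let $\gamma\colon\mathbf R^s\to\mathbf R$ and $\Psi\colon\mathbf R^s\to\mathbf R^n$ be of class $C^2$. Let $\Gamma$, $f$ and $\varphi$ map $\mathcal T\times\mathbf R^n\times\mathbf R^m$ into $\mathbf R$, $\mathbf R^n$ and $\mathbf R^q$, respectively, and fix $p\in\{0,\dots,q\}$. An asterisk denotes transposition.

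Write $X:=AC(\mathcal T;\mathbf R^n)$, $U_m:=L^\infty(\mathcal T;\mathbf R^m)$ and $A:=X\times U_m\times\mathbf R^s$. Elements $z=(x,u,a)$ of $A$ are *processes*, and $\|z\|:=|a|+\|(x,u)\|_\infty$. Our regularity assumption is that of [1]:

**(R)** The functions $\Gamma,f,\varphi$ are twice differentiable in $(x,u)$. If $G$ is one of them, or one of their partial derivatives in $(x,u)$ of order at most two, then $G$ is bounded on bounded sets, and $(x,u)\mapsto G(\cdot,x(\cdot),u(\cdot))$ is a continuous map from $(X\times U_m,\|\cdot\|_\infty)$ into $L^\infty$.

The *parametric problem* is to minimize

$$I(z):=\gamma(a)+\int_{t_1}^{t_2}\Gamma(t,x,u)\,dt$$

over the *admissible* processes, namely those satisfying

$$\begin{cases}a\in C,\quad x(t_1)=\xi_1,\quad x(t_2)=\Psi(a),\\ \dot x=f(t,x,u)\ \text{ a.e. in }\mathcal T,\\ \varphi_\sigma(t,x,u)\le0\ \ (\sigma\le p),\qquad \varphi_\sigma(t,x,u)=0\ \ (\sigma>p)\quad\text{on }\mathcal T.\end{cases}$$

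A *weak minimum* is a local minimum with respect to $\|\cdot\|$. Given an admissible $\hat z=(\hat x,\hat u,\hat a)$ and multipliers $\omega\in X$, $\nu\in U_q$, we use the following notation.

- The Hamiltonian and the associated integrand are
$$\mathcal H(t,x,u):=\omega^*(t)f(t,x,u)-\Gamma(t,x,u)-\nu^*(t)\varphi(t,x,u),\qquad \mathcal F:=-\mathcal H-\dot\omega^*(t)x.$$
A hat on a function of $(t,x,u)$ means evaluation at $(t,\hat x(t),\hat u(t))$.

- The Lagrangian is
$$J(z):=\omega^*(t_2)x(t_2)-\omega^*(t_1)x(t_1)+\gamma(a)+\int_{t_1}^{t_2}\mathcal F(t,x,u)\,dt.$$

- $W$ is the Hilbert space of all $w=(y,v,\alpha)\in X\times L^2(\mathcal T;\mathbf R^m)\times\mathbf R^s$ with $y(t_1)=0$ and $\dot y\in L^2$, normed by
$$\|w\|_W^2:=\|\dot y\|_2^2+\|v\|_2^2+|\alpha|^2.$$
Admissible states have essentially bounded derivatives, so the difference of two admissible processes lies in $W$.

- The second variation is
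$$J''(z;w):=\alpha^*\gamma''(a)\alpha+\int_{t_1}^{t_2}\{y^*\mathcal F_{xx}y+2y^*\mathcal F_{xu}v+v^*\mathcal F_{uu}v\}\,dt,$$
with the derivatives evaluated along $z$. We abbreviate
$$Q(w):=J''(\hat z;w),\qquad S(v):=Q(0,v,0)=-\int_{t_1}^{t_2}v^*\hat{\mathcal H}_{uu}v\,dt.$$
Likewise, $\Psi''(a;\alpha)$ is the second derivative of $\Psi$ at $a$ in the direction $\alpha$.

- The Weierstrass function is
$$E(t,x,u,u'):=\mathcal F(t,x,u')-\mathcal F(t,x,u)-\mathcal F_u(t,x,u)(u'-u).$$

- $\mathcal D(u):=\int_{t_1}^{t_2}L(u(t))\,dt$, where
$$L(c):=\sqrt{1+|c|^2}-1=\frac{|c|^2}{1+\sqrt{1+|c|^2}}.$$
Thus $L(c)\le|c|^2/2$ for all $c$, and $L(c)\ge|c|^2/3$ for $|c|\le1$.

For $\sigma\le p$, let $\mathcal T_\sigma:=\{t\in\mathcal T\mid\hat\varphi_\sigma(t)=0\}$, which is measurable by (R). The *critical cone* $Y$ consists of the $w\in W$ such that

$$\begin{cases}\dot y=\hat f_xy+\hat f_uv\ \text{ a.e. in }\mathcal T,\qquad y(t_2)=\Psi'(\hat a)\alpha,\\ \hat\varphi_{\sigma x}y+\hat\varphi_{\sigma u}v\le0\ \text{ a.e. in }\mathcal T_\sigma\quad(\sigma\le p),\\ \hat\varphi_{\sigma x}y+\hat\varphi_{\sigma u}v=0\ \text{ a.e. in }\mathcal T\quad(\sigma>p).\end{cases}$$

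**Theorem 1.** *Assume (R) and let $\hat z$ be admissible. Suppose that $\omega\in X$ and $\nu\in U_q$ satisfy, a.e. in $\mathcal T$,*

$$\nu_\sigma\ge0,\quad \nu_\sigma\hat\varphi_\sigma=0\quad(\sigma\le p),\qquad \dot\omega=-\hat{\mathcal H}_x^*,\qquad\hat{\mathcal H}_u=0,\tag{1}$$

*and that, for some $\delta,\epsilon>0$:*

(i) $\gamma'(\hat a)+\omega^*(t_2)\Psi'(\hat a)=0$.

(ii) $\omega^*(t_2)\Psi''(\hat a;\alpha)\ge0$ *for all* $\alpha\in\mathbf R^s$.

(iii) $\hat{\mathcal H}_{uu}\le0$ *a.e. in* $\mathcal T$.

(iv) $Q(w)>0$ *for all* $w\in Y\setminus\{0\}$.

(v) $\int_{t_1}^{t_2}E(t,x,\hat u,u)\,dt\ge\delta\,\mathcal D(u-\hat u)$ *for all admissible $z$ with* $\|(x,u)-(\hat x,\hat u)\|_\infty<\epsilon$.

*Then there are $\rho_1,\rho_2>0$ such that every admissible $z$ with $\|z-\hat z\|<\rho_1$ satisfies*

$$I(z)\ge I(\hat z)+\rho_2\|z-\hat z\|_W^2.\tag{2}$$

*In particular, $I(z)\ge I(\hat z)+\rho_2\min\{|a-\hat a|^2,\mathcal D(u-\hat u)\}$ for these $z$, and $\hat z$ is a weak minimum.*

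The last sentence is the conclusion of [1, Theorem 1]. It is obtained there under the same hypotheses together with piecewise constancy of the set of active indices.

## 3. The Nonparametric Result

Let $B\subset\mathbf R^n$ and $\ell\in C^2(\mathbf R^n)$. The *nonparametric problem* is to minimize

$$\mathcal J(x,u):=\ell(x(t_2))+\int_{t_1}^{t_2}\Gamma(t,x,u)\,dt$$

over $X\times U_m$, subject to the same dynamics and mixed constraints, with $x(t_1)=\xi_1$ and $x(t_2)\in B$. Weak minima now refer to the norm $\|(x,u)\|_\infty$. Any $C^2$ map $\Psi\colon\mathbf R^n\to\mathbf R^n$ with $B\subset\Psi(\mathbf R^n)$ defines an *associated* parametric problem, with $s=n$, $\gamma=\ell\circ\Psi$ and $C=\Psi^{-1}(B)$.

**Corollary 1.** *Let $\hat z$ satisfy the hypotheses of Theorem 1 for the associated problem. Suppose also that*

(vi) *for each $\rho>0$, the set $\{\Psi(a)\mid|a-\hat a|<\rho\}$ contains a neighborhood of $\hat x(t_2)$ relative to $B$.*

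*Then $(\hat x,\hat u)$ is a weak minimum of the nonparametric problem.*

**Proof.** Take $\rho_1$ from Theorem 1. If $(x,u)$ is admissible and close enough to $(\hat x,\hat u)$, then (vi) gives $a$ with $\Psi(a)=x(t_2)$ and $\|(x,u,a)-\hat z\|<\rho_1$. The process $(x,u,a)$ is admissible, so $\mathcal J(x,u)=I(x,u,a)\ge I(\hat z)=\mathcal J(\hat x,\hat u)$. □

By the inverse function theorem, (vi) holds when $\Psi'(\hat a)$ is invertible. This includes both examples of [1], where $\Psi$ is the identity. Condition (vi) is absent from [1, Corollary 1], and Example 2 shows that it cannot simply be omitted.

In both examples below, $\mathcal T=[0,1]$, $n=1$, $\xi_1=0$, $B=\mathbf R$, $\hat z=0$, $\omega\equiv0$ and $\nu\equiv0$. Hence $\mathcal F=\Gamma$.

**Example 1.** Let $K\subset[0,1]$ be a Cantor set of positive measure. Take $m=p=q=2$, $\ell=0$, $\Psi(a)=a$, $f=u_1$ and

$$\Gamma=\tfrac12(u_1^2+tu_2^2-x^2),\qquad\varphi_1=u_2^2-u_1^2,\qquad\varphi_2=u_1-\operatorname{dist}(t,K).$$

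Conditions (R), (1), (i)–(iii) and (vi) are immediate. The cone $Y$ is given by $\dot y=v_1$, $y(1)=\alpha$ and $v_1\le0$ a.e. in $K$. On it, $y(t)^2\le t\|v_1\|_2^2$, so

$$Q(w)=\int_0^1(v_1^2+tv_2^2-y^2)\,dt\ge\int_0^1(\tfrac12v_1^2+tv_2^2)\,dt,$$

and (iv) follows. Along admissible processes, $E\ge u_1^2/2\ge|u|^2/4\ge L(u)/2$, which gives (v).

Thus Theorem 1 and Corollary 1 apply, although the second constraint is active exactly on $K$, so that the active indices are not piecewise constant. Moreover, the directions with $y=0$, $v_1=0$, $\alpha=0$ and $v_2=\sqrt j\,\mathbf 1_{[0,1/j]}$ are unit vectors in $Y$. They tend weakly to zero as $j\to\infty$, and $Q$ takes the value $1/(2j)$ on them. Hence $Q$ is neither coercive nor a Legendre form on $Y$.

**Example 2.** Take $m=p=q=1$ and

$$\ell(x)=x,\qquad\Gamma=u^2/2,\qquad f=u,\qquad\varphi\equiv-1,\qquad\Psi(a)=a^2-a^3.$$

Then $\Psi(\mathbf R)=B$, $\gamma=\Psi$, $\gamma'(0)=0$, and the set of active indices is always empty. Conditions (R), (1) and (i)–(iii) hold. So do (iv) and (v), because $Q(w)=2\alpha^2+\|v\|_2^2$ and $E=u^2/2\ge L(u)$.

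All the hypotheses of [1, Corollary 1] are therefore met. However, the admissible pair $x(t)=-\eta t$, $u\equiv-\eta$ has cost $-\eta+\eta^2/2<0$ for small $\eta>0$. Hence $(0,0)$ is not a weak minimum of the nonparametric problem. There is no conflict with Theorem 1, since negative end-points require $a>1$.

## 4. A Supplementary Lemma

Throughout Sections 4 and 5, the hypotheses of Theorem 1 are in force. By the Cauchy–Schwarz inequality, every $w\in W$ satisfies

$$|y(t)-y(t')|\le|t-t'|^{1/2}\|w\|_W.\tag{3}$$

In particular, $Q$ is a bounded quadratic form on $W$. For $z\in A$ and $w\in W$, put

$$J'(z;w):=\omega^*(t_2)y(t_2)+\gamma'(a)\alpha+\int_{t_1}^{t_2}\{\mathcal F_x(t,x,u)y+\mathcal F_u(t,x,u)v\}\,dt.$$

**Lemma 1.** *Let $z_k$ and $\tilde z_k$ be processes, not necessarily admissible, that tend to $\hat z$ in the norm $\|\cdot\|$. If $h_k:=z_k-\tilde z_k\in W$, then*

$$J(z_k)-J(\tilde z_k)-J'(\tilde z_k;h_k)=\tfrac12Q(h_k)+o(\|h_k\|_W^2).$$

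**Proof.** The bounds in (R) allow us to differentiate the real function $\theta\mapsto J(\tilde z_k+\theta h_k)$ twice under the integral sign. By Taylor's formula with Lagrange's remainder, the left side equals $\frac12J''(\tilde z_k+\theta_kh_k;h_k)$ for some number $\theta_k\in(0,1)$. Since $\tilde z_k+\theta_kh_k\to\hat z$, the coefficients of this quadratic form tend to those of $Q$ in $L^\infty$, by (R) and the continuity of $\gamma''$. Together with (3), this proves the claim. □

## 5. Proof of Theorem 1

Suppose that (2) fails for every choice of $\rho_1,\rho_2$. Then there are admissible $z_k=(x_k,u_k,a_k)$ such that

$$\|z_k-\hat z\|<\frac1k,\qquad I(z_k)-I(\hat z)<\frac{d_k^2}{k},\qquad\text{where }d_k:=\|z_k-\hat z\|_W.\tag{4}$$

The second inequality forces $d_k>0$. After passing to a subsequence, the unit vectors

$$w_k=(y_k,v_k,\alpha_k):=(z_k-\hat z)/d_k$$

converge weakly in $W$ to some $w=(y,v,\alpha)$. Then $\alpha_k\to\alpha$, and $y_k\to y$ pointwise, hence uniformly by (3). We shall show that $\|w_k\|_W\to0$, which is absurd.

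*Step 1: $w\in Y$.* For $G=f$ or $G=\varphi$, Taylor's formula at each $t$ and the bound on the second derivatives give

$$\frac{G(t,x_k,u_k)-\hat G}{d_k}=\hat G_xy_k+\hat G_uv_k+r_k,\qquad|r_k|\le\frac Mk|(y_k,v_k)|\ \text{ a.e.},\tag{5}$$

with $M$ independent of $k$ and $t$. Thus $r_k\to0$ in $L^2$, and the quotient in (5) tends weakly in $L^2$ to $\hat G_xy+\hat G_uv$.

For $G=f$, the quotient is $\dot y_k$. For $G=\varphi$, its $\sigma$th component is zero if $\sigma>p$, and is nonpositive on $\mathcal T_\sigma$ if $\sigma\le p$. These relations pass to the weak limit, as one sees by integrating over measurable subsets. Finally, $y_k(t_2)=[\Psi(a_k)-\Psi(\hat a)]/d_k\to\Psi'(\hat a)\alpha$. Hence $w\in Y$.

*Step 2: $w=0$ and $S(v_k)\to0$.* For admissible $z$, integrating $(\omega^*x)^{\cdot}=\dot\omega^*x+\omega^*f$ and using (1) gives

$$I(z)-J(z)=-\int_{t_1}^{t_2}\nu^*\varphi(t,x,u)\,dt\ge0,\quad\text{with equality for }z=\hat z.\tag{6}$$

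By (1) we also have $\hat{\mathcal F}_x=0$ and $\hat{\mathcal F}_u=0$. Therefore, by (i),

$$J'(\hat z;z_k-\hat z)=\omega^*(t_2)\big[\Psi(a_k)-\Psi(\hat a)-\Psi'(\hat a)(a_k-\hat a)\big].$$

Now (4), (6) and Lemma 1 with $\tilde z_k=\hat z$ yield

$$\frac2k>\frac{2[J(z_k)-J(\hat z)]}{d_k^2}=\omega^*(t_2)\Psi''(\hat a;\alpha)+Q(w_k)+o(1).\tag{7}$$

By weak convergence, $Q(w_k)=Q(w)+Q(w_k-w)+o(1)$. Every term of $Q(w_k-w)$ other than $S(v_k-v)$ contains a factor $y_k-y$ or $\alpha_k-\alpha$, and so tends to zero. Consequently,

$$\omega^*(t_2)\Psi''(\hat a;\alpha)+Q(w)+\limsup_{k\to\infty}S(v_k-v)\le0.\tag{8}$$

The three terms are nonnegative by (ii), (iv) and (iii), respectively, so all of them vanish. Then $w=0$ by (iv), and $S(v_k)\to0$.

*Step 3: $\|w_k\|_W\to0$.* Apply Lemma 1 with $\tilde z_k=(x_k,\hat u,a_k)$, so that $h_k=d_k(0,v_k,0)$. The left side in the lemma is then exactly the integral of the Weierstrass function. Since $|u_k-\hat u|\le1$ a.e., condition (v) gives, for large $k$,

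$$\frac\delta3\|v_k\|_2^2\le\frac{\delta\,\mathcal D(u_k-\hat u)}{d_k^2}\le\frac1{d_k^2}\int_{t_1}^{t_2}E(t,x_k,\hat u,u_k)\,dt=\tfrac12S(v_k)+o(1)\longrightarrow0.$$

Thus $v_k\to0$ in $L^2$. As $w=0$, we also have $\alpha_k\to0$ and $y_k\to0$ uniformly. Then (5) with $G=f$ gives $\dot y_k\to0$ in $L^2$. Hence $\|w_k\|_W\to0$, contradicting $\|w_k\|_W=1$. □

## 6. Discussion

Beyond calculus and elementary integration theory, the proof uses only the fact that a bounded sequence in a Hilbert space has a weakly convergent subsequence. The table shows what has become of each part of the original argument.

| In [1] | Here |
|---|---|
| Three cases (Lemma 5 and the two cases of Lemma 6) | One normalization |
| Compactness of controls and states (Lemmas 2 and 3, from [2]) | One weak limit in $W$ |
| Lower semicontinuity with varying coefficients (Lemma 4, from [2]) | Expansion of the fixed form $Q$ about $w$ |
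| Augmented integrand and four-term decomposition of $J$ | Lemma 1, used twice |
| Limit in the constraints, referred to [3] | Formula (5), which also handles the dynamics |

Section 6 of [1] points out that second order necessary conditions are posed on the smaller cone

$$Y_0:=\{w\in Y\mid\nu_\sigma(\hat\varphi_{\sigma x}y+\hat\varphi_{\sigma u}v)=0\text{ a.e. in }\mathcal T\ (\sigma\le p)\}.$$

A few more lines show that this cone is also enough for sufficiency.

**Proposition 1.** *Theorem 1 remains true if (ii) and (iv) are replaced by the single condition*

$$Q(w)+\omega^*(t_2)\Psi''(\hat a;\alpha)>0\quad\text{for all }w\in Y_0\setminus\{0\}.$$

**Proof.** Conditions (ii) and (iv) were used only to deduce from (8) that $w=0$ and $S(v_k)\to0$. The new condition and (iii) give the same deduction once we know that $w\in Y_0$.

The equality in (7) shows that $J(z_k)-J(\hat z)=O(d_k^2)$. By (4) and (6), it follows that $\int\nu^*\varphi(t,x_k,u_k)\,dt=O(d_k^2)$. Moreover, $d_k\to0$, because $f$ is Lipschitz in $(x,u)$ on bounded sets. Dividing by $d_k$ and using $\nu^*\hat\varphi=0$ and (5), we obtain

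$$\sum_{\sigma=1}^q\int_{t_1}^{t_2}\nu_\sigma(\hat\varphi_{\sigma x}y+\hat\varphi_{\sigma u}v)\,dt=0.$$

Each integrand is nonpositive, by (1) and $w\in Y$. Hence each vanishes almost everywhere, and $w\in Y_0$. □

## 7. Conclusions

The parametric sufficiency theorem of [1] follows, under its original regularity assumptions, from Taylor's formula and a single weak limit. Conditions (i)–(iv) force the limit to be zero, and the Weierstrass inequality (v) then forces strong convergence. The argument allows arbitrary measurable active sets and gives quadratic growth in the state, the control and the parameter together. The nonparametric conclusion follows when the parametrization satisfies the openness condition (vi), and it can fail otherwise.
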